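# When Does Joint Matrix Triangularization Need Well-Conditioned Eigenvectors?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for the joint triangularization of $N$ noisy, jointly diagonalizable $d\times d$ matrices deteriorate with the square of the condition number $\kappa$ of the common eigenvector matrix. We determine when this loss is real. The worst-case error grows as $\kappa^0$, $\kappa^1$ or $\kappa^2$, depending on the position of the $d$ joint eigenvalues in $\mathbb R^N$. The exponent is 0 if they are affinely independent, 1 if they are not but quadratic polynomials interpolate on them, and 2 otherwise. The first case is generic for $N\ge d-1$. In that case we prove a residual bound for invariant subspaces that holds for every orthogonal matrix and every noise level, has no remainder term, does not involve $\kappa$, and has the optimal constant $\sqrt\pi$. The eigengap is replaced by the width of the simplex of joint eigenvalues, which can be bounded from the observed matrices. The other two cases are governed by the stresses of complete bipartite frameworks on the joint eigenvalues.

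## 1 Introduction

Many methods for tensor decomposition and latent variable estimation end by extracting the common eigenstructure of several nonsymmetric matrices. We use the model of Colombo and Vlassis [6], with unobserved matrices $M_n$ and observations $\hat M_n$:

$$M_n=V\Lambda_nV^{-1},\qquad \hat M_n=M_n+\sigma R_n,\qquad \|R_n\|\le1,\qquad n=1,\dots,N. \tag{1}$$

Here $V\in\mathbb R^{d\times d}$, $d\ge2$, and $\Lambda_n=\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})$. The columns $\lambda_1,\dots,\lambda_d\in\mathbb R^N$ of the matrix $\Lambda$ are the *joint eigenvalues*, assumed distinct throughout. Joint triangularization looks for an orthogonal $U$ with a small value of

$$\mathcal L(U)=\frac1N\sum_{n=1}^N\|\mathrm{low}(U^\top\hat M_nU)\|^2, \tag{2}$$

where low keeps the entries strictly below the diagonal. The *exact triangularizers* $U_\circ$, which make all the $M_n$ upper triangular, are the orthogonal QR factors of $V$ with its columns in any order.

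Put $\rho(U)=\sqrt{\mathcal L(U)}+\sigma$. Let $\alpha(U)$ be the least $\alpha\ge0$ such that $U=U_\circ e^{\alpha X}$ for some exact $U_\circ$ and some skew-symmetric $X$ of unit norm. It is shown in [6] that $\alpha\le\rho/\sqrt{\lambda_{\min}(\hat\tau)}+O(\alpha^2)$ for an observable operator $\hat\tau$. At $\sigma=0$ and $U=U_\circ$ this operator becomes an operator $\tau$ with

$$\lambda_{\min}(\tau)=\min_{X=\mathrm{low}(X),\ \|X\|=1}\ \frac1{2N}\sum_{n=1}^N\|\mathrm{low}([U_\circ^\top M_nU_\circ,X])\|^2, \tag{3}$$

and the same paper proves

$$\sqrt{\lambda_{\min}(\tau)}\ge\frac{\sqrt\Gamma}{\kappa(V)^2},\qquad \Gamma=\frac1{2N}\min_{i\ne j}\|\lambda_i-\lambda_j\|^2. \tag{4}$$

In (4), additional matrices can improve the gap $\Gamma$, but the price of ill-conditioned eigenvectors is the same as for a single matrix. We ask whether additional matrices can lower the *exponent* of $\kappa(V)$, and which sets of joint eigenvalues allow this.

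For one matrix, the sensitivity of invariant subspaces and Schur vectors is governed by Sylvester operators [13, 10], which can be nearly singular despite a large eigengap [14]. Lyu and Wang [11] remove one of the two condition numbers in the classical estimate, at the cost of a power of the ratio of norm to gap, and show that the other must remain in their bound. For several matrices, the a priori bound in [7] contains $\kappa(V)^4$. He, Kressner and Plestenjak [9] analyze joint eigenvalues computed from one random linear combination, with first-order bounds that also contain eigenvector condition numbers. Reducing a tensor to a single pencil is known to lose accuracy [2]. Residual bounds that involve only the spectrum are classical for symmetric matrices [8]. We know of no such bound for nonnormal families, and of no earlier classification of the exponent.

**Contributions** Define $\nu=\nu(\Lambda)$ by the first row of the following table that applies.

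| Every function on $\{\lambda_1,\dots,\lambda_d\}$ is the restriction of | Range for generic $\Lambda$ | $\nu$ |
|---|---|---|
| an affine function | $d\le N+1$ | 0 |
| a polynomial of degree at most 2 | $N+1<d\le\binom{N+2}2$ | 1 |
| some polynomial | $d>\binom{N+2}2$ | 2 |

We prove that the sharp exponent in (4) is $\nu$, and that no estimator of the invariant subspaces has a better worst-case exponent (Theorem 3). This follows from a least-squares formula that gives the worst value of $\lambda_{\min}(\tau)$ within a factor $4d^2$, for every $\Lambda$ and every bound on $\kappa(V)$ (Theorem 2). For $\nu=0$ we find the exact infimum over all $V$, and we prove a global error bound with an optimal constant (Theorem 1).

Three ingredients come from elsewhere. Averaging over subsets with Cramer's rule and the Cauchy–Binet formula is standard in volume sampling [3, 1]. The Gaussian step in Theorem 1 and its extremal configuration are those of the little Grothendieck inequality [12]. The link between quadrics and stresses of bipartite frameworks is due to Bolker and Roth [4]. We prove the forms that we need.

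**Notation** Everything is real. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\kappa(V)=\|V\|_2\|V^{-1}\|_2$, and $[A,B]=AB-BA$. The all-ones vector is $\mathbf 1$, and $J_m=\mathbf 1\mathbf 1^\top/m$ has size $m\times m$. The columns of $V$ are $v_i$, and $P_i=Ve_ie_i^\top V^{-1}$ are the spectral projectors. The common invariant subspaces of the $M_n$ are $\mathcal V_S=\mathrm{span}\{v_i:i\in S\}$. A *cut* is a nonempty proper subset $S$ of $\{1,\dots,d\}$. For an orthogonal projector $Q$ we put $Q^\perp=I-Q$. For two subspaces of equal dimension, $\|\tan\Theta\|$ is the Euclidean norm of the tangents of their principal angles.

## 2 Conditioning of joint triangularizers

Let $\mathcal U_k$ be the span of the first $k$ columns of $U$. We measure the error of these subspaces by

$$\theta(U)=\max_{1\le k<d}\ \min_{|S|=k}\|\tan\Theta(\mathcal U_k,\mathcal V_S)\|,$$

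which vanishes exactly when $U$ is an exact triangularizer. In place of $\Gamma$ we use the *affine eigengap*

$$\Omega=\frac1{2N}\min_{\text{cuts }S}\mathrm{dist}\big(\mathrm{aff}\{\lambda_i\}_{i\in S},\ \mathrm{aff}\{\lambda_j\}_{j\notin S}\big)^2, \tag{5}$$

where aff denotes affine hull. We have $\Omega\le\Gamma$, and $\Omega>0$ is equivalent to the following condition.

**Condition 1.** *The joint eigenvalues are affinely independent, that is, $\nu=0$.*

Under this condition the smallest distance in (5) is the width of the simplex with vertices $\lambda_i$.

**Theorem 1.** *Under Condition 1, for every invertible $V$, every $\sigma\ge0$ and every orthogonal $U$,*

$$\theta(U)\le\sqrt\pi\ \frac{\sqrt{\mathcal L(U)}+\sigma}{\sqrt\Omega}. \tag{6}$$

*No smaller constant than $\sqrt\pi$ is valid for all $d$ and $N$.*

The main step is an inequality for an arbitrary basis.

**Lemma 1.** *Let $Q$ be the orthogonal projector onto a subspace $\mathcal W$ of dimension $k$, where $1\le k<d$. Then*

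$$\min_{|S|=k}\|\tan\Theta(\mathcal W,\mathcal V_S)\|\le\sum_{i=1}^d\|Q^\perp P_iQ\|. \tag{7}$$

*Proof.* Choose orthonormal coordinates in which $\mathcal W=\mathrm{span}(e_1,\dots,e_k)$. Let $A$ consist of the first $k$ rows of $V$, $B$ of its other rows, and $C$ of the first $k$ columns of $V^{-1}$. Then $AC=I$. If $b_i$ is column $i$ of $B$ and $c_i$ is row $i$ of $C$, then $\|Q^\perp P_iQ\|=\|b_i\|\|c_i\|$.

Let a subscript $S$ select $k$ columns. If $A_S$ is invertible, $\mathcal V_S$ is the graph of $B_SA_S^{-1}$, so $\|\tan\Theta(\mathcal W,\mathcal V_S)\|=\|B_SA_S^{-1}\|$. Draw $S$ with probability $\det(A_S)^2/\det(AA^\top)$. These numbers sum to one by Cauchy–Binet.

Let $A^{rj}$ be $A$ with row $j$ replaced by row $r$ of $B$. Cramer's rule gives $(B_SA_S^{-1})_{rj}=\det(A^{rj}_S)/\det(A_S)$. A second use of Cauchy–Binet yields

$$\mathbb E\,(B_SA_S^{-1})_{rj}^2\le\frac{\det\big(A^{rj}(A^{rj})^\top\big)}{\det(AA^\top)}\le\|e_r^\top B\|^2\,\big[(AA^\top)^{-1}\big]_{jj}.$$

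The last step holds because a Gram determinant is at most the squared norm of one row times the Gram determinant of the other rows. Sum over $r$ and $j$. Since the pseudoinverse $A^+$ is the right inverse of least norm,

$$\mathbb E\|B_SA_S^{-1}\|^2\le\|B\|^2\|A^+\|^2\le\|B\|^2\|C\|^2.$$

Thus the left side of (7) is at most $\frac12(\|B\|^2+\|C\|^2)$. Replacing each $v_i$ by $t_iv_i$, with $t_i>0$, changes no subspace $\mathcal V_S$ and turns this bound into $\frac12\sum_i(t_i^2\|b_i\|^2+t_i^{-2}\|c_i\|^2)$. Its infimum over the $t_i$ is $\sum_i\|b_i\|\|c_i\|$. $\square$

*Proof of Theorem 1.* Let $x\mapsto a_i+\langle g_i,x\rangle$ be the barycentric coordinates of the simplex, with each $g_i$ parallel to its affine hull. Then

$$P_i=a_iI+\sum_n(g_i)_nM_n,\qquad\sum_ig_i=0. \tag{8}$$

For a cut $S$ put $g_S=\sum_{i\in S}g_i$. The directions of the two affine hulls in (5) together span a hyperplane in the direction space of the simplex. The vector $g_S$ is normal to this hyperplane, and $\langle g_S,\lambda_i-\lambda_j\rangle=1$ for $i\in S$, $j\notin S$. So the two hulls are at distance $1/\|g_S\|$. Also, $\sum_ig_i=0$ gives $\sum_i|\langle g_i,\xi\rangle|=2\max_S\langle g_S,\xi\rangle$. Hence

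$$\max_S\|g_S\|=\frac1{\sqrt{2N\Omega}},\qquad\max_{\|\xi\|=1}\sum_i|\langle g_i,\xi\rangle|=\sqrt{\frac2{N\Omega}}. \tag{9}$$

Fix $k$, let $Q$ project orthogonally onto $\mathcal U_k$, and put $E_n=Q^\perp M_nQ$. By (1), (2) and the triangle inequality,

$$\sum_n\|E_n\|^2\le\sum_n\|\mathrm{low}(U^\top M_nU)\|^2\le N\rho(U)^2. \tag{10}$$

Let $Z$ be a matrix of independent standard Gaussians and set $\xi_n=\mathrm{tr}(Z^\top E_n)$. By (8), $\langle g_i,\xi\rangle$ is a centered Gaussian with standard deviation $\|Q^\perp P_iQ\|$. By (10), $\mathbb E\|\xi\|\le\sqrt N\rho(U)$. Therefore

$$\sum_i\|Q^\perp P_iQ\|=\sqrt{\frac\pi2}\ \mathbb E\sum_i|\langle g_i,\xi\rangle|\le\sqrt{\frac\pi{N\Omega}}\ \mathbb E\|\xi\|\le\sqrt\pi\,\frac{\rho(U)}{\sqrt\Omega}.$$

Lemma 1 now gives (6). The optimality of the constant is proved in Section 3. $\square$

An exact triangularizer has $\mathcal L\le\sigma^2$. So every global minimizer of (2) satisfies $\theta\le2\sigma\sqrt{\pi/\Omega}$, however close the eigenvectors are to linear dependence.

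Although $\Omega$ is defined by the ground truth, traces of the observations bound it from below. This turns (6) into an a posteriori bound.

**Corollary 1.** *Let $N\ge d-1$ and $\hat m^2=\frac1N\sum_n\|\hat M_n\|^2$. Let $\hat\gamma$ be the $(d-1)$th largest eigenvalue of the symmetric matrix*

$$\hat G_{nn'}=\frac1N\Big(\mathrm{tr}(\hat M_n\hat M_{n'})-\frac1d\,\mathrm{tr}\hat M_n\ \mathrm{tr}\hat M_{n'}\Big).$$

*If $\hat\Omega=\frac2d(\hat\gamma-2\sigma\hat m-\sigma^2)$ is positive, then Condition 1 holds, and $\theta(U)\le\rho(U)\sqrt{\pi/\hat\Omega}$ for every orthogonal $U$.*

*Proof.* The same matrix built from the $M_n$ is $G=\frac1N\Lambda(I-J_d)\Lambda^\top$. Its $(d-1)$th largest eigenvalue is $\gamma=\min_{0\ne c\perp\mathbf 1}\|\Lambda c\|^2/(N\|c\|^2)$. A vector joining the two hulls in (5) equals $\Lambda c$ for some $c\perp\mathbf 1$ with $\|c\|_1\ge2$, hence with $\|c\|^2\ge4/d$. Thus $\Omega\ge2\gamma/d$.

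For a unit vector $\beta$, let $A$ and $E$ be the traceless parts of $N^{-1/2}\sum_n\beta_n\hat M_n$ and $N^{-1/2}\sum_n\beta_n\sigma R_n$. Then $\|A\|\le\hat m$ and $\|E\|\le\sigma$, so

$$|\beta^\top(\hat G-G)\beta|=|\mathrm{tr}(A^2)-\mathrm{tr}((A-E)^2)|\le2\sigma\hat m+\sigma^2.$$

Weyl's inequality gives $\Omega\ge\hat\Omega$. $\square$

The test $\hat\Omega>0$ restricts the noise relative to $\hat m$, but places no restriction on $U$.

The invariant subspaces that Theorem 1 provides for different $k$ need not be nested. They are nested when the residual is small, and we then obtain a bound on $\alpha$ itself.

**Corollary 2.** *Assume Condition 1 and put $\varepsilon=\rho(U)/\sqrt\Omega$. If $4\kappa(V)\varepsilon\le1$, then*

$$\alpha(U)\le\frac{\varepsilon}{1-3\kappa(V)\varepsilon}\le4\varepsilon.$$

The proof is in Appendix A. Section 3 shows that the smallness hypothesis cannot simply be dropped.

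We now allow arbitrary distinct joint eigenvalues. Given a cut $S$, join $\lambda_i$ to $\lambda_j$ by a bar for all $i\in S$, $j\notin S$. A *stress* $z$ assigns a real number $z_{ji}$ to each bar, and produces the forces $F_{ji}=z_{ji}(\lambda_j-\lambda_i)$. Define

$$\Phi_0=\Big\|\sum_{j,i}F_{ji}\Big\|^2,\qquad\Phi_1=\sum_j\Big\|\sum_iF_{ji}\Big\|^2+\sum_i\Big\|\sum_jF_{ji}\Big\|^2,\qquad\Phi_2=\sum_{j,i}\|F_{ji}\|^2.$$

These measure the net force across the cut, the net forces at the vertices, and the forces in the bars. For $0<K\le\infty$ let

$$\Omega(K)=\frac1{2N}\min_{\text{cuts }S}\ \min_{\sum z_{ji}=1}\big(\Phi_0+K^{-2}\Phi_1+K^{-4}\Phi_2\big). \tag{11}$$

The two marginals of $z$ are arbitrary vectors with sum one, so $\Omega(\infty)=\Omega$. For fixed $\Lambda$, let $\tau_*(K)$ be the infimum of $\lambda_{\min}(\tau)$ over all $V$ with $\kappa(V)\le K$ and all their exact triangularizers.

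**Theorem 2.** *For every $\Lambda$ and every $K\ge1$,*

$$\tfrac14\,\Omega(K)\le\tau_*(K)\le\Omega(K/\sqrt d)\le d^2\,\Omega(K). \tag{12}$$

*Moreover, the infimum of $\lambda_{\min}(\tau)$ over all $V$ and $U_\circ$ is exactly $\Omega$.*

**Theorem 3.** *There are $c,C>0$, depending only on $\Lambda$, such that the following hold for all finite $K\ge1$.*

*(a) $cK^{-\nu}\le\sqrt{\tau_*(K)}\le CK^{-\nu}$.*

*(b) If $\kappa(V)\le K$, then $\theta(U)\le CK^\nu\rho(U)$ for every $\sigma\ge0$ and every orthogonal $U$.*

*(c) For all sufficiently small $\sigma$ there are two ground-truth families $M_n$ and $M_n'$, both with eigenvalue matrix $\Lambda$ and eigenvector condition number at most $2K$, and a cut $S$, such that*

$$\max_n\|M_n-M_n'\|\le\sigma,\qquad\|\tan\Theta(\mathcal V_S,\mathcal V_S')\|\ge cK^\nu\sigma.$$

The proofs are in Appendices B and C. In (c), the observation $\hat M_n=M_n$ is consistent with both families. The factor $K^\nu$ is therefore unavoidable for any estimator of $\mathcal V_S$, even one that knows $\Lambda$. The constants in Theorem 3 can degenerate near configurations where $\nu$ changes, whereas (12) is uniform in $\Lambda$.

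## 3 Examples

We examine the bounds on families that can be analyzed by hand.

**Many random matrices.** Let the $\Lambda_{ni}$ be independent standard Gaussians. Condition 1 holds almost surely once $N\ge d-1$, a range that includes the sizes $d=5$, $N\in\{5,100\}$ tested in [6]. As $N\to\infty$ we have $\Lambda^\top\Lambda/N\to I$, so

$$\Gamma\to1,\qquad\Omega\to\frac12\min_k\Big(\frac1k+\frac1{d-k}\Big)\ge\frac2d.$$

In this limit (4) bounds the amplification factor $1/\sqrt{\lambda_{\min}(\tau)}$ by $\kappa(V)^2$, while Theorem 2 bounds it by $\sqrt{d/2}$ for every $V$.

By contrast, any fixed linear combination of the $M_n$ with distinct eigenvalues is a family with $N=1$. It has $\nu=2$ as soon as $d\ge4$. Using that combination alone therefore loses a factor of order $\kappa(V)^2$ in the worst case.

**Optimality of $\sqrt\pi$.** Let $\mu_m$ be the mean absolute value of one coordinate on the unit sphere of $\mathbb R^m$, so that $\sqrt m\,\mu_m\to\sqrt{2/\pi}$. Fix $m$ and $\eta>0$. By approximating the uniform measure with a centrally symmetric finite set, choose unit vectors $h_1,\dots,h_d$ spanning $\mathbb R^m$ with

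$$\sum_ih_i=0,\qquad\max_{\|\xi\|=1}\sum_i|\langle h_i,\xi\rangle|\le(1+\eta)\,d\mu_m.$$

Extend the rows of $[h_1\cdots h_d]$ to a basis of $\mathbf 1^\perp$, and multiply the added rows by $\delta>0$. Call the resulting columns $g_i\in\mathbb R^N$, where $N=d-1$.

The matrix $V_0$ with columns $(1,g_i)$ is invertible, and the first column of its inverse is $\mathbf 1/d$. Define $\lambda_i$ by writing row $i$ of $V_0^{-1}$ as $(1/d,\lambda_i^\top)$. Then $1/d+\langle g_i,\lambda_j\rangle$ is one for $i=j$ and zero otherwise, so the $g_i$ are the vectors in (8). Also $\sum_ig_i\lambda_i^\top=I$.

Take $D=\mathrm{diag}(I_m,\delta I_{N-m})$, $V=\mathrm{diag}(1,tD)V_0$, $U=I$ and $\sigma=0$. The angle between $v_i$ and $e_1$ has tangent $t\|Dg_i\|\ge t$, so $\theta(U)\ge t$. The part of the first column of $M_n$ below the diagonal is $tDe_n/d$, and the other entries below the diagonal do not depend on $t$. Hence $\sqrt{N\mathcal L(U)}/t\to\|D\|/d$ as $t\to\infty$. By (9),

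$$\liminf_{\delta\to0}\ \liminf_{t\to\infty}\ \frac{\theta(U)\sqrt\Omega}{\sqrt{\mathcal L(U)}}\ge\frac{\sqrt2}{(1+\eta)\sqrt m\,\mu_m}.$$

The right side tends to $\sqrt\pi$ as $\eta\to0$ and $m\to\infty$. This completes the proof of Theorem 1.

Large $t$ serves only to make the first column dominate $\mathcal L$. For the bound in terms of the single block residual $\sum_n\|E_n\|^2$, which is what the proof establishes, the example works for every $t$ and hence also at small angles.

**Failure of nesting.** Let $d=N=4$, $M_n=P_n$, $\sigma=0$, $U=I$, and

$$v_1=(1,0,t^2,0),\quad v_2=(1,t,0,t^3),\quad v_3=(1,-t,0,t^3),\quad v_4=e_3,$$

with $t>0$. From $e_1=v_1-t^2v_4$ and $e_2=(v_2-v_3)/(2t)$ we get $\mathcal L(U)=5t^4/8$. Since $\Omega=1/8$, we have $\varepsilon=\sqrt5\,t^2$.

Each of $v_2,v_3,v_4$ makes an angle of at least $\arctan t$ with $e_1$. Each invariant plane through $v_1$ contains $e_3$ or $(0,\pm t,-t^2,t^3)$, and these vectors make at least that angle with $\mathcal U_2$. As $e^{\alpha X}$ turns no vector by more than $\alpha$, it follows that $\alpha(U)\ge\arctan t$. So $\alpha(U)/\varepsilon\to\infty$ as $t\to0$, and no bound of the form (6) holds for $\alpha$ without a further hypothesis.

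## 4 Conclusions

The effect of ill-conditioned eigenvectors on joint triangularization is decided by affine and quadratic interpolation on the joint eigenvalues. For generic eigenvalues, about $\sqrt{2d}$ matrices reduce the worst-case loss from $\kappa(V)^2$ to $\kappa(V)$, and $d-1$ matrices remove it. In the latter case the residual bounds the error of every leading subspace of every orthogonal matrix.

Theorems 2 and 3(a) concern the worst ordering of the eigenvalues. The conditioning of a Schur form depends on that ordering [5], and we have not determined the exponent for the best one.

## A Proof of Corollary 2

Write $\kappa=\kappa(V)$. Let $u_k$ be the columns of $U$ and $Q_k$ the orthogonal projector onto $\mathcal U_k$. By Theorem 1 there are sets $S_k$ of size $k$ such that all principal angles between $\mathcal U_k$ and $\mathcal V_{S_k}$ have sine at most $\sqrt\pi\varepsilon$.

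Suppose $i\in S_k\setminus S_{k+1}$ and put $v=v_i/\|v_i\|$. Passing through $Q_kv\in\mathcal U_{k+1}$ gives $\mathrm{dist}(v,\mathcal V_{S_{k+1}})\le2\sqrt\pi\varepsilon<1/\kappa$. This is impossible, since $P_i$ fixes $v$, annihilates $\mathcal V_{S_{k+1}}$, and has $\|P_i\|_2\le\kappa$. The sets are therefore nested, and the $\mathcal V_{S_k}$ are the leading subspaces of an exact triangularizer $U_\circ$. Choose its column signs so that $O=U_\circ^\top U$ has a nonnegative diagonal.

Column $k$ of $\mathrm{low}(O)$ has norm $\beta_k=\mathrm{dist}(u_k,\mathcal V_{S_k})$. With $P=\sum_{i\in S_k}P_i$ we have $\|(I-P)u_k\|\le\kappa\beta_k$ and

$$u_k=Pu_k-Q_k^\perp Pu_k+Q_k(I-P)u_k.$$

The first term lies in $\mathcal V_{S_k}$ and the last in $\mathcal U_k$, so $\beta_k\le\|Q_k^\perp Pu_k\|+\sqrt\pi\kappa\varepsilon\beta_k$. By (8), (9) and Cauchy–Schwarz,

$$\|Q_k^\perp Pu_k\|^2\le\frac1{2N\Omega}\sum_n\|Q_k^\perp M_nu_k\|^2.$$

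The norms on the right are those of column $k$ of $\mathrm{low}(U^\top M_nU)$. Summing over $k$ and using (10),

$$\beta:=\|\mathrm{low}(O)\|\le\frac{\varepsilon/\sqrt2}{1-\sqrt\pi\kappa\varepsilon}<1.$$

For $0\le t\le1$, factor $O-t\,\mathrm{low}(O)=Y(t)T(t)$, with $Y$ orthogonal and $T$ upper triangular with positive diagonal. Then $\|T^{-1}\|_2\le1/(1-\beta)$, $Y(0)=O$ and $Y(1)=I$. Differentiation gives $\mathrm{low}(Y^\top\dot Y)=-\mathrm{low}(Y^\top\mathrm{low}(O)T^{-1})$. Since $Y^\top\dot Y$ is skew-symmetric, the path $Y$ has length at most $\sqrt2\beta/(1-\beta)$. Shortest paths from $I$ in the orthogonal group are one-parameter subgroups, so

$$\alpha(U)\le\frac{\sqrt2\beta}{1-\beta}\le\frac\varepsilon{1-\sqrt\pi\kappa\varepsilon-\varepsilon/\sqrt2}\le\frac\varepsilon{1-3\kappa\varepsilon}.\qquad\square$$

## B Proof of Theorem 2

We first turn every test matrix in (3) into stresses, and then turn an optimal stress into a test matrix.

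**Lower bound.** After an orthogonal change of coordinates and a relabeling, $U_\circ=I$ and $V$ is upper triangular. Let $X$ be strictly lower triangular and $E_n=\mathrm{low}([M_n,X])$. Fix $a>b$ and put

$$z_{ji}=(P_jXP_i)_{ab}.$$

Row $a$ of $P_j$ vanishes for $j<a$, and column $b$ of $P_i$ vanishes for $i>b$. So $z$ is a stress for the cut $\{1,\dots,b\}$. Its sum is $X_{ab}$, because $\sum_iP_i=I$.

The matrices $P_j$, $P_i$ and $[M_n,X]-E_n$ are upper triangular. Hence

$$(P_jE_nP_i)_{ab}=(P_j[M_n,X]P_i)_{ab}=(\Lambda_{nj}-\Lambda_{ni})z_{ji}=(F_{ji})_n.$$

By (11) and homogeneity,

$$2N\Omega(K)X_{ab}^2\le\sum_n\Big[(E_n)_{ab}^2+K^{-2}\sum_i\big((P_iE_n)_{ab}^2+(E_nP_i)_{ab}^2\big)+K^{-4}\sum_{j,i}(P_jE_nP_i)_{ab}^2\Big]. \tag{13}$$

Taking $K=\infty$ and summing over $a>b$ gives $\lambda_{\min}(\tau)\ge\Omega$ for every $V$.

Now let $\kappa(V)\le K$. Every signed sum $\sum_i\pm P_i$ has spectral norm at most $K$. Averaging over independent signs shows that, for every matrix $E$,

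$$\sum_i\|P_iE\|^2\le K^2\|E\|^2,\qquad\sum_i\|EP_i\|^2\le K^2\|E\|^2.$$

Applying both gives $\sum_{j,i}\|P_jEP_i\|^2\le K^4\|E\|^2$. Summing (13) over $a>b$ therefore yields $2N\Omega(K)\|X\|^2\le4\sum_n\|E_n\|^2$, which is the first inequality in (12).

**Upper bound.** Let $S$ and $z$ attain $\Omega(K/\sqrt d)$. Relabel so that $S=\{1,\dots,p\}$, put $q=d-p$, and regard $z$ as a $q\times p$ matrix. Let $F^{(n)}$ be the $q\times p$ matrix with entries $(F_{ji})_n$. Define

$$H_m=J_m+K^{-1}(I-J_m),\qquad V=\mathrm{diag}(K^{-1}H_p^{-1},H_q),\qquad Y=H_qzH_p.$$

All singular values of $V$ lie in $\{1,1/K\}$, so $\kappa(V)\le K$. The matrices $M_n=\mathrm{diag}(A_n,B_n)$ are block diagonal, and

$$B_nY-YA_n=H_qF^{(n)}H_p,\qquad\|Y\|^2\ge\|J_qzJ_p\|^2=\frac1{pq}.$$

Splitting each side along $J$ and $I-J$ gives

$$\|H_qF^{(n)}H_p\|^2\le\|J_qF^{(n)}J_p\|^2+K^{-2}\big(\|F^{(n)}J_p\|^2+\|J_qF^{(n)}\|^2\big)+K^{-4}\|F^{(n)}\|^2.$$

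After summing over $n$ and multiplying by $pq$, the right side is at most $\Phi_0+dK^{-2}\Phi_1+d^2K^{-4}\Phi_2$. Thus

$$\sum_n\|B_nY-YA_n\|^2\le2N\,\Omega(K/\sqrt d)\,\|Y\|^2. \tag{14}$$

Take a block diagonal exact triangularizer $U_\circ=\mathrm{diag}(U_1,U_2)$. Let $X$ have lower left block $U_2^\top YU_1$ and be zero elsewhere. The only nonzero block of $[U_\circ^\top M_nU_\circ,X]$ is $U_2^\top(B_nY-YA_n)U_1$. So (3) and (14) give $\tau_*(K)\le\Omega(K/\sqrt d)$.

The last inequality in (12) is immediate from (11). Finally, $\Omega(K/\sqrt d)$ decreases to $\Omega$ as $K\to\infty$, so the lower bound $\Omega$ is the exact infimum. $\square$

## C Proof of Theorem 3

The constants $c,C$ depend only on $\Lambda$ and may change from line to line.

**Part (a).** By Theorem 2 it suffices to show $cK^{-2\nu}\le\Omega(K)\le CK^{-2\nu}$.

We begin with the lower bounds. For $\nu=0$, use $\Omega(K)\ge\Omega>0$. For $\nu=2$, note that $\Phi_2$ is positive definite in $z$, since the $\lambda_i$ are distinct. For $\nu=1$, choose for each cut a quadratic polynomial $f$ with $f(\lambda_i)=0$ on $S$ and $f(\lambda_j)=1$ off $S$. Quadratics satisfy $f(y)-f(x)=\frac12\langle\nabla f(x)+\nabla f(y),y-x\rangle$. So every stress with sum one obeys

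$$1=\sum_{j,i}z_{ji}\big(f(\lambda_j)-f(\lambda_i)\big)=\frac12\sum_{j,i}\langle\nabla f(\lambda_j)+\nabla f(\lambda_i),F_{ji}\rangle\le C\sqrt{\Phi_1},$$

and $\Omega(K)\ge cK^{-2}$.

We turn to the upper bounds. For $\nu=0$, use $\Omega(K)\le\Omega(1)$. For $\nu=1$ we have $\Omega=0$, so some stress with sum one has $\Phi_0=0$, and $\Omega(K)\le CK^{-2}$.

For $\nu=2$, some nonzero signed measure on the $\lambda_i$ annihilates all polynomials of degree at most two. Normalizing its positive and negative parts gives probability weights $p_i$ on a cut $S$ and $q_j$ on its complement, with equal means and equal covariance $\Sigma$. Translate the points so that the common mean is zero, which changes no force. Every point of positive weight then lies in the range of $\Sigma$. Put

$$z_{ji}=q_jp_i\,(1+\lambda_j^\top\Sigma^+\lambda_i).$$

This stress has sum one, and

$$\sum_iF_{ji}=q_j(\lambda_j-\Sigma\Sigma^+\lambda_j)=0,\qquad\sum_jF_{ji}=p_i(\Sigma\Sigma^+\lambda_i-\lambda_i)=0.$$

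Thus $\Phi_0=\Phi_1=0$ and $\Omega(K)\le CK^{-4}$.

**Part (b).** Let $Q$ project orthogonally onto $\mathcal U_k$ and put $r^2=\sum_n\|Q^\perp M_nQ\|^2$. By Lemma 1 and (10), it suffices to prove $\|Q^\perp P_iQ\|\le CK^\nu r$.

For $\nu=0$ this follows from (8). For $\nu=1$, each $P_i$ is a quadratic polynomial in the $M_n$ whose coefficients depend only on $\Lambda$. The claim follows from $\|M_n\|_2\le CK$ and

$$Q^\perp M_nM_{n'}Q=(Q^\perp M_nQ)M_{n'}Q+Q^\perp M_n(Q^\perp M_{n'}Q).$$

For $\nu=2$, let $\Pi$ project orthogonally onto $V^{-1}\mathcal U_k$. For a diagonal matrix $D$ we have $Q^\perp VDV^{-1}Q=Q^\perp V(\Pi^\perp D\Pi)V^{-1}Q$, and the analogous identity holds in the opposite direction. So $\|Q^\perp VDV^{-1}Q\|$ and $\|\Pi^\perp D\Pi\|$ are within a factor $K$ of each other. Moreover,

$$\|\Pi^\perp D\Pi\|^2=\tfrac12\|[D,\Pi]\|^2=\sum_{a<b}(D_{aa}-D_{bb})^2\Pi_{ab}^2.$$

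Applying these facts to $D=e_ie_i^\top$ and to $D=\Lambda_n$ gives

$$\|Q^\perp P_iQ\|^2\le K^2\sum_{a<b}\Pi_{ab}^2\le\frac{K^2}{2N\Gamma}\sum_n\|\Pi^\perp\Lambda_n\Pi\|^2\le\frac{K^4r^2}{2N\Gamma}.$$

**Part (c).** Take $V$, $S$ and $Y$ from Appendix B, and put

$$W=\begin{pmatrix}I&0\\tY&I\end{pmatrix},\qquad M_n'=W^{-1}M_nW=M_n+t\begin{pmatrix}0&0\\B_nY-YA_n&0\end{pmatrix}.$$

The blocks $B_nY-YA_n$ are not all zero, since $\Phi_2>0$. Choose $t>0$ so that $\max_n\|M_n'-M_n\|=\sigma$. The subspace $\mathcal V_S'$ is the graph of $-tY$ over $\mathcal V_S$. By (14) and part (a),

$$\|\tan\Theta(\mathcal V_S,\mathcal V_S')\|=t\|Y\|\ge\frac{\sigma}{\sqrt{2N\Omega(K/\sqrt d)}}\ge cK^\nu\sigma.$$

For small $\sigma$ we have $\kappa(W^{-1}V)\le2K$, which proves (c).

This example also shows that the exponent in (b) is sharp. Take $M_n'$ as the ground truth and $M_n$ as the observations. The matrix $U_\circ$ of Appendix B then has $\rho(U_\circ)=\sigma$. As $\sigma\to0$, the other invariant subspaces of the $M_n'$ of dimension $|S|$ stay bounded away from $\mathcal V_S$, so $\theta(U_\circ)\ge cK^\nu\rho(U_\circ)$. $\square$

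## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4), 2013.

[2] C. Beltrán, P. Breiding, and N. Vannieuwenhoven. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM Journal on Matrix Analysis and Applications*, 40(2), 2019.

[3] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

[4] E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics*, 90(1), 1980.

[5] Z. Bujanović, D. Kressner, and C. Schröder. Iterative refinement of Schur decompositions. arXiv:2203.10879, 2022.

[6] N. Colombo and N. Vlassis. A posteriori error bounds for joint matrix decomposition problems. In *Advances in Neural Information Processing Systems*, 2016.

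[7] N. Colombo and N. Vlassis. Approximate joint matrix triangularization. arXiv:1607.00514, 2016.

[8] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1), 1970.

[9] H. He, D. Kressner, and B. Plestenjak. Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500, 2024.

[10] M. Konstantinov, P. H. Petkov, and N. Christov. Nonlocal perturbation analysis of the Schur system of a matrix. *SIAM Journal on Matrix Analysis and Applications*, 15(2), 1994.

[11] H. Lyu and R. Wang. Perturbation of invariant subspaces for ill-conditioned eigensystem. arXiv:2203.00068, 2022.

[12] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49(2), 2012.

[13] G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 15(4), 1973.

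[14] J. M. Varah. On the separation of two matrices. *SIAM Journal on Numerical Analysis*, 16(2), 1979.
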